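# A Short Proof of the Competitive Ratio for Online Cloud Resource Provisioning Under Cost Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Chen, Liu, and Yang study online spending under a cost budget. The marginal utility in slot $t$ is known only to lie between $p(t)$ and $cp(t)$, and $p(t)$ stays in a positive range whose endpoints have ratio $\theta$. Their main theorem says that, when the total budget is the only constraint, the algorithm CRT($\omega$) is feasible and $\omega$-competitive for every $\omega\ge c(1+\ln\theta)$. We give a self-contained proof in two displayed inequalities. We then show that CRT and its extension PARL, which handles a per-slot spending limit, both spend a scaled average of what fixed-threshold rules spend. This formula lets the same argument prove the guarantees for PARL, without the concavity assumption previously imposed in the non-integer case. The proofs use no duality, no reordering of the input, and no description of a worst case.**

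## I. Introduction

An enterprise that rents cloud resources from a fixed budget must decide how much to spend before it sees future prices. Liu, Chen, Liu, and Yang [1] model this as the online resource provisioning problem (ORP), with total budget $\Delta$ and per-slot limit $\delta$. The marginal utility in slot $t$ lies in $[p(t),cp(t)]$, and $p(t)$ lies in a positive range of ratio $\theta$.

Their main result [1, Theorem 1] is that, for $\delta=\Delta$, the Competitive Ratio Tracker CRT($\omega$) is feasible and $\omega$-competitive whenever $\omega\ge c(1+\ln\theta)$. Their scheme PARL attains the ratio $c(1+\ln\theta)$ when $\Delta/\delta$ is an integer [1, Theorem 3], and for concave utilities otherwise [1, Theorem 4]. The two lemmas behind the first theorem and the proof of the second are deferred to a technical report, which we have not seen and do not use. The proof of the third is omitted.

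Several analyses of related algorithms are known. CRT is a variant of CR-Pursuit, due to Lin et al. [3], which builds on one-way trading [2]. The general analysis of CR-Pursuit maximizes total spending over all inputs. It bounds increments of the offline optimum through dual variables, and it exchanges adjacent slots to find the shape of a worst input. Lin, Mo, Su, and Chen [4] extend this analysis to per-slot limits. Sun et al. [5] treat such limits with a different algorithm and a primal-dual proof. For an integer inventory, the valuation tracking procedure of Ma, Simchi-Levi, and Teo [6] assigns each arrival to the unit with the lowest level, as PARL does. Its proof maintains an invariant for each unit and follows the increments of the optimum.

Our ingredients come from this literature. The logarithmic estimate for $\delta=\Delta$ is the classical one of one-way trading; see [2], [3, Section 7], and, in discrete form, [6]. Mixing fixed thresholds appears in [2], [7], [8]. Comparing with the offline solution one threshold at a time is the method that Sun, Nekouyan Jazi, Tan, and Boutaba [9] use for randomized static pricing. What we add is an exact formula that makes this method apply to the deterministic tracking algorithms.

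Our contributions are as follows.

- We prove the main theorem of [1] in full, with no auxiliary lemma (Theorem 1). Here the simplification lies in applying the classical estimate directly to an arbitrary input.
- We write the tracking decision as an average over thresholds. The per-slot limit, the budget, and the competitive ratio then take one inequality each, for every real ratio $\Delta/\delta\ge1$ (Theorem 2). This replaces the worst-case analysis of [3], [4] in the present model and is the larger simplification.
- We show by a counting argument that PARL makes exactly these decisions when $\Delta/\delta$ is rational (Theorem 3). Thus one proof covers all three guarantees of [1], and concavity is not needed.

Section II states the model. Section III proves the main theorem, and Section IV treats per-slot limits. Section V checks that the range of $\omega$ cannot be enlarged. Section VI concludes.

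## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. There are slots $t\in[T]=\{1,\dots,T\}$, with $T$ unknown in advance, and constants $0<\delta\le\Delta$. Spending $x\in[0,\delta]$ in slot $t$ yields quality of service (QoS) $f_t(x)$, where $f_t$ is differentiable and $f_t(0)=0$.

**Assumption 1.** For a known $c\ge1$, we have $p(t)\le f_t'(x)\le cp(t)$ for all $t\in[T]$ and $x\in[0,\delta]$.

**Assumption 2.** We have $0<L\le p(t)\le U$ for all $t\in[T]$, and $\theta=U/L$ is known.

The algorithm sees $p(t)$ and then chooses $x_t$. By the mean value theorem,

$$p(t)\,x\le f_t(x)\le c\,p(t)\,x\qquad(0\le x\le\delta). \tag{1}$$

This is the only property of $f_t$ that we use.

### B. Online Optimization Problem Formulation

A plan $(x_t)$ is *feasible* if $0\le x_t\le\delta$ for all $t$ and $\sum_t x_t\le\Delta$. ORP asks for a feasible plan that maximizes $\sum_t f_t(x_t)$. The case $\delta=\Delta$ is called ORP\*.

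**Definition 1.** An online algorithm with decisions $(x_t)$ is *$\omega$-competitive* if, on every input, $\sum_t f_t(z_t)\le\omega\sum_t f_t(x_t)$ for every feasible plan $(z_t)$.

Throughout, we write

$$\omega^*=c(1+\ln\theta)=c\int_0^U\frac{du}{\max\{u,L\}}. \tag{2}$$

## III. Online Algorithm and Analysis for ORP\*

Let $m_0=0$ and $m_t=\max_{\tau\le t}p(\tau)$. CRT($\omega$) estimates the offline optimum by $c\delta m_t$ and buys a $1/\omega$ share of each increase in this estimate [1, equations (1) and (3)]. Its decision is

$$x_t=\frac{c\delta}{\omega}\cdot\frac{m_t-m_{t-1}}{p(t)}. \tag{3}$$

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1 and 2, CRT($\omega$) is feasible and $\omega$-competitive for ORP\* for every $\omega\ge\omega^*$.*

*Proof.* If $m_{t-1}<u\le m_t$, then $p(t)=m_t\ge\max\{u,L\}$. The intervals $(m_{t-1},m_t]$ are disjoint subsets of $(0,U]$, so

$$\sum_t x_t=\frac{c\delta}{\omega}\sum_t\int_{m_{t-1}}^{m_t}\frac{du}{p(t)}\le\frac{c\delta}{\omega}\int_0^U\frac{du}{\max\{u,L\}}=\frac{\omega^*}{\omega}\,\delta\le\delta .$$

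Since every $x_t$ is nonnegative, the plan is feasible. For any feasible plan $(z_t)$, (1) and (3) give

$$\sum_t f_t(z_t)\le c\delta m_T=\omega\sum_t p(t)x_t\le\omega\sum_t f_t(x_t).\qquad\square$$

In words, each level $u$ is paid for at most once, at a cost proportional to at most $1/\max\{u,L\}$. The next section lets several slots share the payment for a level.

## IV. Algorithm and Analysis for General ORP

### A. Averaging Over Thresholds

For $u>0$, the *threshold rule* $u$ spends as much as it can in every slot with $p(t)\ge u$, and nothing in other slots. Let $n_t(u)$ be the number of slots $\tau\le t$ with $p(\tau)\ge u$. The rule's total spending through slot $t$ and its spending in slot $t$ are

$$B_t(u)=\min\{\Delta,\ \delta\,n_t(u)\},\qquad b_t(u)=B_t(u)-B_{t-1}(u).$$

Thus $0\le b_t(u)\le\delta$, and $b_t(u)=0$ for $u>p(t)$. Consider the online rule that spends $c/\omega$ times the average of $b_t(u)$ over the thresholds below $p(t)$:

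$$x_t=\frac{c}{\omega}\cdot\frac1{p(t)}\int_0^{p(t)}b_t(u)\,du. \tag{4}$$

When $\delta=\Delta$, the function $b_t$ equals $\delta$ on $(m_{t-1},m_t]$ and vanishes elsewhere, so (4) is CRT($\omega$).

**Theorem 2.** *Under Assumptions 1 and 2, rule (4) is feasible and $\omega$-competitive for ORP for all real $0<\delta\le\Delta$ and every $\omega\ge\omega^*$.*

*Proof.* *Per-slot limit.* An average of numbers in $[0,\delta]$ lies in $[0,\delta]$, so $0\le x_t\le c\delta/\omega\le\delta$.

*Budget.* Whenever $b_t(u)>0$, we have $p(t)\ge\max\{u,L\}$. Also $\sum_t b_t(u)=B_T(u)\le\Delta$. Hence

$$\sum_t x_t\le\frac c\omega\int_0^U\frac{B_T(u)}{\max\{u,L\}}\,du\le\frac{\omega^*}{\omega}\,\Delta\le\Delta .$$

*QoS.* A feasible plan $(z_t)$ spends at most $\min\{\Delta,\delta n_T(u)\}=B_T(u)$ in the slots with $p(t)\ge u$. Integrating over $u$ gives

$$\sum_t p(t)z_t=\int_0^U\sum_{t:\,p(t)\ge u}z_t\,du\le\int_0^U B_T(u)\,du=\frac\omega c\sum_t p(t)x_t .$$

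By (1), it follows that $\sum_t f_t(z_t)\le\omega\sum_t f_t(x_t)$. $\square$

Rule (4) is easy to compute. Let $k=\lfloor\Delta/\delta\rfloor$, and let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the values $p(1),\dots,p(t)$ in sorted order, padded with zeros. Then

$$V_t:=\int_0^U B_t(u)\,du=\delta\,(p_{(1)}+\dots+p_{(k)})+(\Delta-k\delta)\,p_{(k+1)},$$

and $x_t=c(V_t-V_{t-1})/(\omega p(t))$. So it suffices to store the $k+1$ largest values seen.

The number $V_t$ is the offline optimum of the first $t$ slots for the linear utilities $p(\tau)x$. Rule (4) is therefore CR-Pursuit($\omega/c$) run on those utilities, and the guarantee in Theorem 2 could also be deduced from [4, Lemmas 2–4] and (1). The contribution here is the proof.

### B. PARL Is the Same Rule

Suppose $\delta=M\Delta/N$ for integers $1\le M\le N$. PARL [1, Algorithms 2 and 3] runs $N$ copies of CRT($\omega$), each with budget $\Delta/N$. The integer case of [1] is $M=1$.

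Let $q^n(t)$ be the largest input that copy $n$ has received through slot $t$, with $q^n(0)=0$. In slot $t$, the $M$ copies with the smallest $q^n(t-1)$ receive $p(t)$. The other copies repeat their previous input, so their maxima stay fixed. A copy spends only when its maximum rises, and its input is then $p(t)$. By (3), the total decision is

$$x_t=\frac{c}{\omega\,p(t)}\cdot\frac\Delta N\sum_{n=1}^N\bigl(q^n(t)-q^n(t-1)\bigr). \tag{5}$$

**Theorem 3.** *Under Assumptions 1 and 2, if $\delta=M\Delta/N$, then PARL makes the decisions (4), however ties are broken. It is therefore feasible and $\omega$-competitive for every $\omega\ge\omega^*$, whether or not the utilities are concave.*

*Proof.* Fix $u>0$ and count the copies with $q^n(t)\ge u$. The count starts at zero, and a slot with $p(t)<u$ leaves it unchanged. A slot with $p(t)\ge u$ lifts the $M$ lowest copies to at least $u$, so the count rises by $M$ or reaches $N$. The count after slot $t$ is thus $\min\{N,Mn_t(u)\}=(N/\Delta)B_t(u)$. Integrating over $u$ gives

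$$\frac\Delta N\sum_{n=1}^N q^n(t)=\int_0^U B_t(u)\,du .$$

Hence (5) equals (4), and Theorem 2 applies. $\square$

If $\Delta/\delta$ is irrational, [1] approximates $\delta$ by $\delta'=M\Delta/N$. Rule (4) needs no approximation, but a suitable one also loses nothing. Choose $M\le N$ with $\delta\le\delta'\le\omega\delta/c$, which is possible whenever $\omega>c$, and in particular whenever $\theta>1$. PARL then follows (4) with $\delta'$ in place of $\delta$. In the proof of Theorem 2, the first step gives $x_t\le c\delta'/\omega\le\delta$, the second is unchanged, and the third needs only $z_t\le\delta'$. So PARL remains feasible and $\omega$-competitive for the original problem.

## V. Performance Evaluation

The budget estimate loses nothing in the worst case. Fix an integer $J\ge1$. For $j=0,1,\dots,J$, present a block of $\lceil\Delta/\delta\rceil$ slots with $p(t)=r_j:=L\theta^{j/J}$ and $f_t(x)=r_jx$. Set $r_{-1}=0$.

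During block $j$, each threshold in $(r_{j-1},r_j]$ spends its whole budget, and no other threshold spends. Rule (4) therefore spends

$$\frac{c\Delta}{\omega}\sum_{j=0}^J\frac{r_j-r_{j-1}}{r_j}=\frac{c\Delta}{\omega}\Bigl(1+J\bigl(1-\theta^{-1/J}\bigr)\Bigr)\longrightarrow\frac{\omega^*}{\omega}\,\Delta\qquad(J\to\infty).$$

For $0<\omega<\omega^*$, this exceeds $\Delta$ once $J$ is large. So $\omega\ge\omega^*$ is exactly the range in which these algorithms are feasible on all inputs.

## VI. Conclusion

CRT and PARL spend a scaled average of what the threshold rules spend. No threshold rule exceeds the budget, which gives feasibility. No feasible plan spends more than a threshold rule in the slots at or above its threshold, which gives the competitive ratio. Under Assumptions 1 and 2, these two facts prove the $c(1+\ln\theta)$ guarantees of [1], with no concavity assumption.
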